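# The exact rate exponent for anchored alternating proximal steps with variable step sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Cheng and Qu proved the strong convergence of an anchored scheme with two resolvents whose step sizes vary freely in intervals $[a,b]$ and $[c,d]$. We study this scheme when it seeks a common minimizer of two convex functions by proximal steps alone, with anchoring weights $O(1/n)$. We prove that the worst-case residual of the $N$th iterate is $N^{-\nu+o(1)}$, where
$$\nu=\frac{2}{3+\sqrt{bd/(ac)}}.$$
Thus the constant-step rate $N^{-1/2}$ is lost as soon as either interval has positive length. In that case the exponent is attained along a subsequence by a single problem in $\ell^2$, with a constant anchor and step sizes whose increments tend to zero.

**MSC:** 47H05; 47J25; 90C25

**Keywords:** alternating resolvents; Halpern iteration; asymptotic regularity; last iterate; lower bound

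## 1 Introduction

Let $H$ be a real Hilbert space. For a maximal monotone operator $B$, write $J_B=(I+B)^{-1}$. For a proper lower semicontinuous convex function $f$, abbreviate $J_{\partial f}$ to $J_f$.

Takahashi, Takahashi and Toyoda [2] combined an anchor, a forward-backward step and a nonexpansive mapping. They obtained strong convergence when $\lambda_{n+1}-\lambda_n\to0$. Wu, Cheng and Qu [1] dropped that condition, allowed anchors $u_n\to u$ and a quasi-nonexpansive $T$, and added a second inclusion:
$$y_n=\alpha_nu_n+(1-\alpha_n)J_{\lambda_nB}(x_n-\lambda_nAx_n),\qquad x_{n+1}=\beta_nx_n+(1-\beta_n)TJ_{\psi_nD}(y_n-\psi_nCy_n).$$
Their step sizes need only stay in suitable compact intervals $[a,b]$ and $[c,d]$ of positive numbers. A related theorem for two resolvents appears in [3].

We ask what rate can be added to the theorem of [1] in its basic optimization case: $A=C=0$, $T=I$, $B=\partial f$ and $D=\partial g$, where $f$ and $g$ have a common minimizer. The scheme is then
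$$\begin{cases}y_n=\alpha_nu_n+(1-\alpha_n)J_{\lambda_nf}x_n,\\ z_n=J_{\psi_ng}y_n,\\ x_{n+1}=\beta_nx_n+(1-\beta_n)z_n,\end{cases}\tag{1.1}$$
and we measure progress by the residual
$$R(x)=\|x-J_fx\|+\|x-J_gx\|.$$

With constant steps and $\alpha_n=\beta_n=0$, the scheme is an alternating minimization [4], whose objective error is $O(1/N)$ [5]. Leuştean and Pinto [6] obtained residuals $O(N^{-1/2})$ for an anchored iteration with two fixed nonexpansive mappings. Cheval [7] gave rates for a related scheme with step sizes of bounded variation. For anchored alternating resolvents without slow variation, Dinis and Pinto [8] obtained rates of metastability, which do not bound the residual at a prescribed index. The last-iterate bounds of Cai and Diakonikolas [10] concern smooth or Lipschitz functions that share one step size in each cycle. We know of no published sharp rate for (1.1) with freely varying steps.

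Put
$$\kappa=\frac{bd}{ac},\qquad \rho=\frac{1+\sqrt\kappa}{2},\qquad \nu=\frac1{1+\rho}=\frac2{3+\sqrt\kappa}.$$
For $\alpha_n=O(1/n)$, $\sup\beta_n<1$ and bounded anchors, we prove that $R(x_N)=O(N^{-\nu})$ and that no larger exponent is valid. For example, if each step size may vary by a factor of two, the exponent is exactly $2/5$.

The upper bound uses the moving comparison point of Zamani and Glineur [9], also used in [10], with weights adapted here to both step sequences. One ingredient of the lower bound is a smoothed version of the triangular families of affine functions in [9, 11]. The main new ingredient is a pair of convex functions for which the *frequency* of the step-size oscillation selects the affine function that drives the iterates.

Section 2 contains four lemmas. Section 3 proves the two bounds and their consequences.

## 2 Preliminaries

We fix $0<a\le b$, $0<c\le d$ and sequences $\{\alpha_n\},\{\beta_n\}\subset[0,1]$ such that
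$$\sup_n n\alpha_n<\infty,\qquad \sup_n\beta_n<1.\tag{2.1}$$
Put $\tau_n=1-\beta_n$. Implied constants may depend on these data. Step sizes are *admissible* if $\lambda_n\in[a,b]$ and $\psi_n\in[c,d]$.

The functions $f,g$ are always proper, lower semicontinuous and convex. A problem is *normalized* if they have a common minimizer $x_*$ with $f(x_*)=g(x_*)=0$, and $x_1$ and all $u_n$ lie within distance $1$ of $x_*$.

Resolvents are nonexpansive, and $\|x-J_{\lambda f}x\|\le\max\{1,\lambda\}\|x-J_fx\|$ (see [12]). In a normalized problem all iterates therefore stay within distance $1$ of $x_*$. Moreover, the nonexpansive maps $S_n=\beta_nI+\tau_nJ_{\psi_ng}J_{\lambda_nf}$ satisfy
$$\|x_{n+1}-S_nx_n\|\le2\alpha_n,\qquad \|S_nx-x\|\le\max\{1,b,d\}R(x).\tag{2.2}$$

The first lemma is a standard inequality for alternating minimization. Set
$$E_{\lambda,\psi}(h,z)=\lambda f(h)+\psi g(z)+\tfrac12\|h-z\|^2 .$$

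**Lemma 2.1** *Let $h=J_{\lambda f}x$, $z=J_{\psi g}h$ and $t\in[0,1]$. For $h'\in\operatorname{dom}f$ and $z'\in\operatorname{dom}g$,*
$$\tfrac12\|(1-t)x+tz-z'\|^2+tE_{\lambda,\psi}(h,z)\le\tfrac12\|x-z'\|^2+tE_{\lambda,\psi}(h',z').$$

*Proof* Put $s=x-z$ and $v=(h-z)-(h'-z')$. The subgradient inequalities at $h$ and $z$ give
$$E_{\lambda,\psi}(h,z)-E_{\lambda,\psi}(h',z')\le\langle s,z-z'\rangle+\langle s,v\rangle-\tfrac12\|v\|^2\le\tfrac12\|x-z'\|^2-\tfrac12\|z-z'\|^2.$$
This is the case $t=1$. Convexity of the squared norm gives the rest. □

**Lemma 2.2** *There are Lipschitz functions $k_1,k_2$ such that, for all $\lambda,\bar\lambda\in[a,b]$ and $\psi,\bar\psi\in[c,d]$,*
$$\min\{1,\lambda/\bar\lambda,\psi/\bar\psi\}\ge1/\rho+k_1(\bar\lambda)(\lambda-\bar\lambda)+k_2(\bar\psi)(\psi-\bar\psi).$$

*Proof* Let $\kappa_1=\sqrt{b/a}$, $\kappa_2=\sqrt{d/c}$ and $t=(\kappa_1+\kappa_2)^2/(1+\kappa_1\kappa_2)^2\le1$. The left side is at least
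$$\min\{t,\lambda/\bar\lambda\}+\min\{t,\psi/\bar\psi\}-t.$$
If $a<b$, put $k_1(\bar\lambda)=(t-a/\bar\lambda)^+/(b-a)$. Concavity in $\lambda$ gives $\min\{t,\lambda/\bar\lambda\}\ge t-k_1(\bar\lambda)(b-\lambda)$. By the arithmetic-geometric mean inequality,
$$k_1(\bar\lambda)(b-\bar\lambda)\le\frac{(\sqrt{tb}-\sqrt a)^2}{b-a}=\frac{\kappa_1^2-1}{(1+\kappa_1\kappa_2)^2}.$$
If $a=b$, take $k_1=0$. Treat $\psi$ in the same way, and note that
$$t-\frac{\kappa_1^2+\kappa_2^2-2}{(1+\kappa_1\kappa_2)^2}=\frac2{1+\kappa_1\kappa_2}=\frac1\rho.\qquad\square$$

**Lemma 2.3** *Let $f'\in\partial f(\bar x)$, $g'\in\partial g(\bar x)$, $\alpha,\tau\in[0,1]$ and $x,\chi\in H$. Put $x^+=(1-\tau)x+\tau J_g((1-\alpha)J_fx+\chi)$. Then*
$$\|x^+-\bar x+\tau(f'+g')\|\le\big(\|x-\bar x\|^2+\|f'\|^2+\|f'+g'\|^2\big)^{1/2}+\alpha\|\bar x-f'\|+\tau\|\chi\|.$$

*Proof* Let $y,v\in H$, $z=J_gy$ and $s=y-z\in\partial g(z)$. By monotonicity,
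$$\|z-v+g'\|^2-\|y-v\|^2=2\langle z-\bar x,g'-s\rangle+\|\bar x-v+g'\|^2-\|\bar x-v+s\|^2\le\|\bar x-v+g'\|^2.$$
The same inequality for $f$, with $v=\bar x$, shows that $y=(1-\alpha)J_fx+\chi$ satisfies
$$\|y-\bar x+f'\|\le(\|x-\bar x\|^2+\|f'\|^2)^{1/2}+\alpha\|\bar x-f'\|+\|\chi\|.$$
Apply the inequality for $g$ with $v=\bar x-f'$, and take the convex combination with $x-\bar x$. □

The last lemma constructs a path that always descends along one affine function. That function exceeds its predecessors and is within a factor $\rho$ of its successors, even after adding only a small offset $r$.

**Lemma 2.4** *Let $2\nu<\gamma<1$, $\vartheta=2(1-\gamma)/(2-\gamma)$ and $\delta=\vartheta/5$. Let $S>1$ satisfy $r_*:=S^{\gamma-1}\le1/2$. There are a Euclidean space $\mathcal E$, a unit vector $e\in\mathcal E$, an integer $m\ge1$, a number $\mu>0$ and affine functions $\ell_0=0,\ell_1,\dots,\ell_{m+1}$, with gradients $G_i$, for which the following holds. Put*
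$$\Delta_1=\dots=\Delta_m=(S-1)/m,\qquad \Delta_{m+1}=\delta,\qquad v_0=0,\qquad v_j=v_{j-1}-\Delta_jG_j.$$

(i) *$\ell_i(0)\le0$ for all $i$, $\langle G_i,e\rangle=0$ for $i\le m$, and $\langle G_{m+1},e\rangle=-1$.*

(ii) *If $1\le j\le m$, $v\in[v_{j-1},v_j]$, $r\ge r_*$ and $\Lambda\ge\ell_j(v)+r-\mu$, then*
$$\ell_i(v)+r\le\Lambda\quad(1\le i<j),\qquad \ell_i(v)+r\le\rho\Lambda\quad(i=0\text{ or }i\ge j).$$

(iii) *$\ell_i\le\ell_{m+1}$ on $[v_m,v_{m+1}]$ for all $i$.*

*Proof* Since $\gamma>2\nu$, we have $\vartheta<1-1/\rho$. Fix an integer $W\ge2$ such that
$$\vartheta':=\vartheta(1+1/W)<\min\{1-1/\rho,\ 2\vartheta/(2-\gamma)\}.$$
Let $F(l)=\sum_{i\le l}(W-|i|)^+/W^2$, the sum being over integers. Thus $2\vartheta F(0)=\vartheta'$, and $F(l)=1$ for $l\ge W-1$. On $[0,S-1]$ put
$$V(t)=(S-t)^{\gamma-1},\qquad U(t)=V(t)-V(0)+V'(0)t.$$
Note that $\sqrt{2\vartheta VV''}=2V'$.

Let $\Delta=(S-1)/m$ and $t_i=i\Delta$. In $L^2(\mathbb R)\oplus\mathbb Re$ define, for $1\le i\le m$,
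$$G_i=\sqrt{V''}\,\mathbf 1_{[0,t_i]}-\frac{\sqrt{2\vartheta V(t_i)}}{W\Delta}\mathbf 1_{[t_i,t_i+W\Delta]},\qquad \ell_i(v)=\langle G_i,v\rangle-2\vartheta V(t_i)F(-i).$$
Let $G_{m+1}=\sqrt{V''}\,\mathbf 1_{[0,t_m]}-e$ and $\ell_{m+1}(v)=\langle G_{m+1},v\rangle$. Let $\mathcal E$ be the span of these vectors and $e$. Then (i) holds.

We now take $m$ large; the constants below do not depend on $m$. For $1\le i,l\le m$,
$$\langle G_i,G_l\rangle=-U'(\min\{t_i,t_l\})+2\vartheta V(t_i)\frac{(W-|i-l|)^+}{W^2\Delta}$$
up to an error that is $O(\Delta)$ if $|i-l|\ge W$ and $O(1)$ otherwise. Summing over $l$ gives, for $0\le j\le m$,
$$\ell_i(v_j)=\int_0^{t_j}U'(\min\{t,t_i\})\,dt-2\vartheta V(t_i)F(j-i)+O(\Delta).\tag{2.3}$$
In the same way, $\ell_{m+1}(v_j)=U(t_j)+O(\Delta)$.

It suffices to check (ii) at the endpoints $v_{j-\iota}$, $\iota\in\{0,1\}$. There $\ell_j\ge U(t_j)-\vartheta'V(t_j)-O(\Delta)$.

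Case 1: $i=0$ or $i\ge j$. Here $\ell_i\le U(t_j)+O(\Delta)$. Since $U+r\ge V$,
$$\rho(\ell_j+r)-(\ell_i+r)\ge(\rho-1-\rho\vartheta')V(t_j)-O(\Delta).$$

Case 2: $i\ge1$ and $0<j-i<W$. By (2.3),
$$\ell_j-\ell_i=2\vartheta V(t_j)[F(j-i-\iota)-F(-\iota)]+O(\Delta),$$
and the bracket is at least $(W-1)/W^2$.

Case 3: $1\le i\le j-W$. The number $Y=V(t_i)+V'(t_i)(t_j-t_i)$ is at most $V(t_j)$ by convexity, and at most $(2-\gamma)V(t_i)$ because $t_j<S$. Hence
$$\ell_j-\ell_i\ge(1-\vartheta')V(t_j)-Y+2\vartheta V(t_i)-O(\Delta)\ge\big(2\vartheta-(2-\gamma)\vartheta'\big)V(t_i)-O(\Delta).$$

Since $V\ge r_*$, all three bounds exceed a positive constant for large $m$. This proves (ii) for small $\mu$.

Finally, $V(t_m)=1$. At $v_m$ we have $\ell_{m+1}\ge1/2-O(\Delta)$, and $\ell_{m+1}-\ell_i\ge\ell_{m+1}-\ell_m=\vartheta'+O(\Delta)$ for $1\le i\le m$. Also $\|G_{m+1}\|^2\le2$ and $-\langle G_i,G_{m+1}\rangle\le2V'(t_m)\le2$. Along the last segment, $\ell_{m+1}$ therefore falls by at most $2\delta$ and each other $\ell_i$ rises by at most $2\delta$. Since $2\delta<1/2$ and $4\delta<\vartheta'$, (iii) follows. □

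## 3 Sharp rate theorems

The upper bound also holds for the sum of the Moreau envelopes,
$$\Gamma(x)=\min_h\{f(h)+\tfrac12\|x-h\|^2\}+\min_z\{g(z)+\tfrac12\|x-z\|^2\}.$$

**Theorem 3.1** *Assume (2.1). There is a constant $C$ such that, for every normalized problem, all admissible step sizes and all $N$, the iterates (1.1) satisfy*
$$R(x_N)^2\le4\Gamma(x_N)\le CN^{-2\nu}.$$

*Proof* The first inequality holds because $f,g\ge0$. For the second, fix $N$ and define weights backwards from $Q_N=1$, $\bar\lambda_N=a$, $\bar\psi_N=c$. For $n<N$, put
$$\mu_n=\min\{1,\lambda_n/\bar\lambda_{n+1},\psi_n/\bar\psi_{n+1}\},$$
and let $\theta_n\in(0,\tau_n)$ solve
$$\theta_nQ_{n+1}=(1-\theta_n)(\tau_n-\theta_n)\mu_n.\tag{3.1}$$
Then set
$$t_n=\frac{\tau_n-\theta_n}{1-\theta_n},\qquad Q_n=\frac{Q_{n+1}}{1-\theta_n}+t_n,\qquad \bar\lambda_n=\bar\lambda_{n+1}+\frac{t_n}{Q_n}(\lambda_n-\bar\lambda_{n+1}),$$
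and define $\bar\psi_n$ likewise. These averages remain in $[a,b]$ and $[c,d]$.

We first estimate the weights. By (3.1), $\theta_n\le\tau_n/2$, so
$$Q_n-Q_{n+1}=(\tau_n-\theta_n)\mu_n+t_n\in[\tau_n/2,2].$$
Thus $Q_n\asymp N-n+1$, and $\delta_n=\tau_n/Q_{n+1}$ satisfies $\sum_{n<N}\delta_n^2=O(1)$. Up to errors $O(\delta_n^2)$,
$$\theta_n=\mu_n\delta_n,\qquad \ln(Q_n/Q_{n+1})=\theta_n+\delta_n,\qquad t_n/Q_n=\delta_n.$$
Multiply the inequality of Lemma 2.2 by $\delta_n$. If $K_1,K_2$ are primitives of $k_1,k_2$, we obtain
$$\theta_n\ge\delta_n/\rho+K_1(\bar\lambda_n)-K_1(\bar\lambda_{n+1})+K_2(\bar\psi_n)-K_2(\bar\psi_{n+1})-O(\delta_n^2).$$
Summation gives $\ln Q_n\le(1+\rho)\sum_{i=n}^{N-1}\theta_i+O(1)$. Therefore
$$\prod_{i=n}^{N-1}(1-\theta_i)=O\big((N-n+1)^{-\nu}\big).\tag{3.2}$$

Now write $E_n=E_{\lambda_n,\psi_n}$, $\bar E_n=E_{\bar\lambda_n,\bar\psi_n}$, $h_n=J_{\lambda_nf}x_n$, $\hat z_n=J_{\psi_ng}h_n$ and $\pi_n=(h_n,\hat z_n)$. With $n_0=\lceil N/2\rceil$, define pairs $\bar\pi_n=(\bar h_n,\bar z_n)$ by
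$$\bar\pi_{n_0}=(x_*,x_*),\qquad \bar\pi_{n+1}=(1-\theta_n)\bar\pi_n+\theta_n\pi_n,$$
and put $\Phi_n=Q_n\bar E_n(\bar\pi_n)+\frac12\|x_n-\bar z_n\|^2$.

Since $\mu_n\bar E_{n+1}\le E_n$, convexity and (3.1) give
$$Q_{n+1}\bar E_{n+1}(\bar\pi_{n+1})\le(1-\theta_n)Q_{n+1}\bar E_{n+1}(\bar\pi_n)+(1-\theta_n)^2t_nE_n(\pi_n).$$
We also have the identities
$$S_nx_n-\bar z_{n+1}=(1-\theta_n)\big[(1-t_n)x_n+t_n\hat z_n-\bar z_n\big],\qquad Q_n\bar E_n=\frac{Q_{n+1}\bar E_{n+1}}{1-\theta_n}+t_nE_n.$$
Hence Lemma 2.1 yields
$$Q_{n+1}\bar E_{n+1}(\bar\pi_{n+1})+\tfrac12\|S_nx_n-\bar z_{n+1}\|^2\le(1-\theta_n)^2\Phi_n.$$
By (2.2), $\sqrt{\Phi_{n+1}}\le(1-\theta_n)\sqrt{\Phi_n}+2\alpha_n$. Since $\Phi_{n_0}\le1/2$, (2.1) and (3.2) imply
$$\sqrt{\Phi_N}=O\Big(N^{-\nu}+\frac1N\sum_{n=n_0}^{N-1}(N-n)^{-\nu}\Big)=O(N^{-\nu}).$$
Testing the minima in $\Gamma(x_N)$ at $\bar h_N$ and $\bar z_N$ gives $\Gamma(x_N)=O(\Phi_N)$. □

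**Theorem 3.2** *Assume (2.1), and let $\kappa>1$ and $\varepsilon>0$. There is $s>0$ such that, for every sufficiently large $N$, there exist*

- *a normalized problem in dimension $O(\ln N)$, with finite polyhedral $f,g$ and $x_1=u_n=0$, and*
- *admissible step sizes that change value at most $(\ln N)^s$ times,*

*for which $R(x_N)\ge N^{-\nu-\varepsilon}$. The inequality persists if the step sizes are replaced by other admissible values at no more than $(\ln N)^{s+2}$ indices.*

*Proof* We build a chain of blocks on decreasing time scales. Each block follows the path of Lemma 2.4, and its last segment supplies the offset $r$ for the next block.

**Step 1. Scales.** Put $p=1/(2\rho)<1/2$ and $q=1-p$. Choose $\gamma$ with $2\nu<\gamma<\min\{1,2\nu+2\varepsilon\}$. The number $\delta$ in Lemma 2.4 does not depend on $S$. We can therefore fix $S$ so large that the lemma applies and
$$\gamma':=1-\frac{\ln(p\delta S^{1-\gamma}/16)}{\ln(40S/\delta)}<\min\{1,2\nu+2\varepsilon\}.$$
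Fix the objects given by the lemma. Define
$$\Theta_k=\frac N{\ln N}\Big(\frac\delta{40S}\Big)^{k-1},\qquad \phi_k=\frac1{N\ln N}\Big(\frac{p\delta}{16r_*}\Big)^{k-1},\qquad \omega_j=(\ln N)^{3^j}\quad(1\le j\le m+1).$$
Let $L$ be the last index with $\Theta_L\ge\exp\sqrt{\ln N}$. Then
$$L=O(\ln N),\qquad \Theta_L=N^{o(1)},\qquad \phi_L=N^{-\gamma'+o(1)}.\tag{3.3}$$
All estimates below are uniform in $k\le L$ as $N\to\infty$. The letter $P$ denotes quantities bounded by a fixed power of $\ln N$, so that $P/\Theta_k=o(1)$.

**Step 2. The functions.** Write a point of $\mathcal B=\mathcal E\times\mathbb R^{m+1}$ as
$$X=(v,\ \zeta_1/\omega_1,\dots,\zeta_m/\omega_m,\ \xi/\omega_{m+1}),$$
and put $w(X)=\langle v,e\rangle$. Let $\tilde f(X)=\xi^+$. Let $\tilde g_r(X)$ be the least $\eta\ge0$ such that
$$\begin{aligned}p\xi+q\eta&\ge\ell_i(v)+r-\zeta_i&&(1\le i\le m),\\ q\xi+p\eta&\ge\ell_i(v)+r+\zeta_i&&(1\le i\le m),\\ (\xi+\eta)/2&\ge\ell_i(v)+r&&(i=0,\ m+1).\end{aligned}\tag{3.4}$$
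This is a maximum of finitely many affine functions of $(X,r)$. Its slopes in $w$ lie in $[-2,0]$, and its slopes in $r$ lie in $[0,1/p]$. It vanishes at $(0,0)$, and near $(0,r)$ whenever $r<0$. Both $\tilde f$ and $\tilde g_r$ are $P$-Lipschitz.

Let $H=\mathbb R\times\mathcal B^L$, with points written as
$$x=(t,\sqrt{\Theta_1\phi_1}\,X^1,\dots,\sqrt{\Theta_L\phi_L}\,X^L).$$
We call $X^k$ block $k$. Put $r^1(x)=2r_*(1+t)$ and $r^{k+1}(x)=r_*(4w(X^k)/\delta-1)$, and define
$$f(x)=\frac1{\sqrt{ab}}\sum_{k=1}^L\phi_k\tilde f(X^k),\qquad g(x)=\frac1{\sqrt{cd}}\sum_{k=1}^L\phi_k\,\tilde g_{r^k(x)}(X^k).$$
These nonnegative convex polyhedral functions vanish at $x_*=(-1,0,\dots,0)$. With $x_1=u_n=0$, the problem is normalized.

We use three *modes* $\sigma_n=1,-1,0$, in which $(\lambda_n,\psi_n)$ equals $(a,d)$, $(b,c)$, $(\sqrt{ab},\sqrt{cd})$, respectively. For a given $k$, write
$$\big(\lambda_n/\sqrt{ab},\ \psi_n/\sqrt{cd}\big)=\Theta_ks_n\,(p_n,1-p_n).$$
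Then $s_n\asymp1/\Theta_k$, and $p_n=p,q,1/2$ in the three modes. We call $\tau_ns_n$ the *$k$-time* of step $n$.

Let $X_n,Z_n$ be block $k$ of $x_n,z_n$, and let $r_n=r^k(z_n)$. The subdifferential sum rule gives
$$Z_n=J_{s_n(1-p_n)\tilde g_{r_n}}\big((1-\alpha_n)J_{s_np_n\tilde f}X_n-s_n\chi_ne\big),\qquad X_{n+1}=\beta_nX_n+\tau_nZ_n.\tag{3.5}$$
Here $\chi_n$ comes from the $(k+1)$st term of $g$. It is zero for $k=L$, and otherwise
$$0\le\chi_n\le\frac{\phi_{k+1}}{\phi_k}\cdot\frac{4r_*}{p\delta}=\frac14.$$
In particular,
$$|w(Z_n)-(1-\alpha_n)w(X_n)|\le2s_n.\tag{3.6}$$

**Step 3. The step sizes.** Block $k$ receives an interval of indices $[n_k,n_{k+1})$, divided into consecutive phases $1,\dots,m+1$. Phase $j$ has total $k$-time between $\Delta_j-O(1/\Theta_k)$ and $\Delta_j$.

Phase $m+1$ uses mode $0$, and we denote its first index by $N_k$. A phase $j\le m$ uses modes $\pm1$, with $O(\omega_j^2)$ changes, and carries numbers $\zeta_n^*$ such that
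$$\zeta^*_{n+1}=\zeta_n^*+\sigma_n\omega_j^2\tau_ns_n,\qquad|\zeta_n^*|\le\mu.\tag{3.7}$$

To arrange this, begin the last phase of block $L$ at $N_L=N$ and construct all earlier phases backwards. In a phase $j\le m$, start from the terminal value $\zeta^*=0$ and reverse the mode only when $|\zeta^*|\le\mu$ would otherwise fail. Stop each phase just before its $k$-time would exceed $\Delta_j$. Since $\omega_j^2s_n=o(1)$, the stated properties hold.

Use mode $0$ at all remaining indices, and put $N_0=1$. We call $[N_{k-1},n_k)$ phase $0$ of block $k$; it uses mode $0$. The total number of changes is $O(L\omega_m^2)\le(\ln N)^s$ for a fixed $s$. Also $n_{L+1}-n_1=O(N/\ln N)$, so
$$\sum_{n<n_{L+1}}\alpha_n=O(\ln N),\qquad\sum_{n_1\le n<n_{L+1}}\alpha_n=o(1).\tag{3.8}$$

**Step 4. One block follows the path.** Assume the following statement.

$(\mathrm I_k)$ *Blocks $k,\dots,L$ of $x_{N_{k-1}}$ vanish. On $[N_{k-1},n_{L+1})$ the sequence $r_n=r^k(z_n)$ has size and total variation $O(1)$, and $r_n\ge r_*$ for $n_k\le n<n_{L+1}$.*

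We define comparison points $X_n^*$. In phase $0$ take $v=0$. In phase $j\ge1$ take $v=v_{j-1}-t_nG_j$, where $t_n$ is the $k$-time already spent in that phase. At the final index put $X^*_{n_{k+1}}=(v_{m+1},0,\dots,0)$.

In phases $j=0$ and $j=m+1$, take all $\zeta_i=0$ and $\xi=(\ell_j(v)+r_n)^+$. By Lemma 2.4(i) and (iii), $\tilde g_{r_n}(X_n^*)=\xi$. If $\ell_j(v)+r_n\ge0$, the last inequality of (3.4) is active for $i=j$, and we choose the subgradients $f_n'=\nabla\xi$ and $g_n'=2G_j-\nabla\xi$. Otherwise $j=0$, and we choose $f_n'=g_n'=0$. In both cases
$$p_nf_n'+(1-p_n)g_n'=G_j.\tag{3.9}$$

In a phase $1\le j\le m$, put $\Lambda=\ell_j(v)+r_n-\sigma_n\zeta_n^*$, which is positive by Lemma 2.4(ii) with $i=0$. Take
$$\zeta_i=0\ \ (i<j),\qquad\zeta_j=\zeta_n^*,\qquad\zeta_i=\sigma_n(\rho-1)\Lambda\ \ (i>j).$$
Take $(\xi,\eta)=(\Lambda/p,0)$ in mode $1$, and $(\xi,\eta)=(0,\Lambda/p)$ in mode $-1$. In either mode, (3.4) becomes
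$$\Lambda\ge\ell_i(v)+r_n-\sigma_n\zeta_i,\qquad(2\rho-1)\Lambda\ge\ell_i(v)+r_n+\sigma_n\zeta_i\qquad(1\le i\le m),$$
together with $\rho\Lambda\ge\ell_i(v)+r_n$ for $i=0,m+1$. All of these follow from Lemma 2.4(ii), and the first is an equality for $i=j$. Thus $\eta=\tilde g_{r_n}(X_n^*)$. Taking $f_n'=\nabla\xi$, and for $g_n'$ the gradient of this active piece, we get
$$p_nf_n'+(1-p_n)g_n'=G_j-\sigma_n\nabla\zeta_j.\tag{3.10}$$

Consider the defects
$$D_n=X_{n+1}^*-X_n^*+\tau_ns_n\big(p_nf_n'+(1-p_n)g_n'\big).$$
Inside a phase $1\le j\le m$, their components along $v,\zeta_1,\dots,\zeta_j$ vanish by (3.7) and (3.10). The variables $\zeta_i$ with $i>j$, and $\xi$, have total variation $O(\omega_j^2)$ there. They enter $X$ divided by at least $\omega_{j+1}=\omega_j^3$, so they contribute $O(1/\omega_j)$ to $\sum\|D_n\|$. By (3.9) and $(\mathrm I_k)$, phases $0$ and $m+1$ contribute $O(1/\omega_{m+1})$. Each of the $m+2$ phase ends contributes $O(1/\omega_1)+P/\Theta_k$. Hence $\sum\|D_n\|=o(1)$.

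Put $d_n=\|X_n-X_n^*\|$. Lemma 2.3, applied to (3.5), gives
$$d_{n+1}\le\big(d_n^2+P/\Theta_k^2\big)^{1/2}+\alpha_n\big(\|X_n^*\|+P/\Theta_k\big)+\|D_n\|+\tau_ns_n\chi_n.\tag{3.11}$$
There are $O(\Theta_k\ln N)$ steps, so the terms $P/\Theta_k^2$ sum to $o(1)$. The norm $\|X_n^*\|$ is $O(1/\omega_{m+1})$ in phase $0$ and $O(1)$ afterwards. So $d_{N_{k-1}}=o(1)$, and by (3.8) the terms containing $\alpha_n$ sum to $o(1)$. Therefore
$$\|X_n-X_n^*\|\le o(1)+\sum_{i=N_{k-1}}^{n-1}\tau_is_i\chi_i\qquad(N_{k-1}\le n\le n_{k+1}).\tag{3.12}$$

**Step 5. Passing to the next block.** The first coordinate satisfies $t(z_n)=(1-\alpha_n)t(x_n)+O(\phi_1)$. For $n<n_{L+1}$ it therefore has size $O(1/\ln N)$ and, by (3.8), total variation $O(1)$. This proves $(\mathrm I_1)$.

Assume $(\mathrm I_k)$. If $k<L$, we claim that for $N_{k-1}\le n<N_k$ we have $\chi_n=0$ and the blocks of $x_{n+1}$ beyond $k$ vanish.

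Suppose this holds before step $n$. Since $w(X_n^*)=0$, (3.12) and (3.6) give $w(Z_n)=o(1)$, so $r^{k+1}(z_n)<0$. The blocks of $y_n$ beyond $k$ vanish, because $f$ is separable and $0$ minimizes $\tilde f$. Replace those blocks of $z_n$ by zero. This makes the corresponding terms of $g$ zero, leaves its other terms unchanged, and does not increase the distance to $y_n$. By uniqueness of the proximal point, those blocks of $z_n$ were already zero. The corresponding terms of $g$ then vanish near $z_n$, so $\chi_n=0$. The claim follows.

For every $k\le L$, (3.12) and $\chi_n\le1/4$ now give
$$w(X_{N_k})=o(1),\qquad w(X_{n_{k+1}})\ge3\delta/4-o(1).\tag{3.13}$$
The total $k$-time of $[n_{k+1},n_{L+1})$ is at most $S\sum_{l>k}\Theta_l/\Theta_k\le\delta/20$. By (3.6) and (3.8), throughout this interval
$$w(Z_n)\ge3\delta/4-\delta/10-o(1)\ge\delta/2.$$
The same two estimates show that $w(Z_n)$ has size and total variation $O(1)$ on $[N_k,n_{L+1})$. The constants here do not depend on those in $(\mathrm I_k)$. This proves $(\mathrm I_{k+1})$ for $k<L$, uniformly in $k$.

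**Step 6. The residual.** By (3.13) with $k=L$,
$$\|x_{n_{L+1}}-x_N\|\ge\tfrac\delta2\sqrt{\Theta_L\phi_L}.$$
On the other hand, (2.2) gives, for $n\ge N$,
$$\|x_{n+1}-x_N\|\le\|x_n-x_N\|+O\big(R(x_N)+1/N\big).$$
Since $n_{L+1}-N=O(\Theta_L)$, it follows from (3.3) that $R(x_N)+1/N\ge N^{-\gamma'/2-o(1)}$. By the choice of $\gamma'$, we obtain $R(x_N)\ge N^{-\nu-\varepsilon}$ for large $N$.

Finally, suppose the step sizes are altered at no more than $(\ln N)^{s+2}$ indices. Keep the original phases, modes and $k$-times when defining $X_n^*$. At an altered index, (3.5) holds with some $s_n\asymp1/\Theta_k$ and $p_n\in(0,1)$. The functions are $P$-Lipschitz, so this adds at most $P/\Theta_k$ to (3.6) and (3.11). These additions sum to $o(1)$, and the rest of the proof is unchanged. □

**Corollary 3.3** *Assume (2.1). Let $\mathcal R_N$ be the supremum of $R(x_N)$ over all Hilbert spaces, normalized problems and admissible step sizes. Then*
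$$\lim_{N\to\infty}\frac{\ln\mathcal R_N}{\ln N}=-\frac{2}{3+\sqrt{bd/(ac)}}.$$

*Proof* For $\kappa>1$, combine Theorems 3.1 and 3.2. For $\kappa=1$, only the lower bound is missing. Let $f,g$ be the indicator functions of two lines through $0$ at an angle $\varphi$ with $\sin^2\varphi=1/(2N)$. Let $x_1=u_n$ be a unit vector on the second line. Then $x_n=t_nx_1$ with $1\ge t_{n+1}\ge t_n\cos^2\varphi$. Hence $R(x_N)=t_N\sin\varphi\ge(8N)^{-1/2}$. □

**Corollary 3.4** *Assume (2.1) and $\kappa>1$. There are a normalized problem in $\ell^2$ with $x_1=u_n=0$, and admissible step sizes with $\lambda_{n+1}-\lambda_n\to0$ and $\psi_{n+1}-\psi_n\to0$, such that*
$$\limsup_{n\to\infty}\frac{\ln R(x_n)}{\ln n}=-\nu.$$

*Proof* Put $M_0=2$ and $(\lambda_1,\psi_1)=(a,c)$. Suppose the steps before $M_{i-1}$ have been chosen. Apply Theorem 3.2 with $\varepsilon=1/i$ and a large $N=M_i\ge2^{i^2}$, obtaining functions $f_i,g_i$ and target step sizes.

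For $M_{i-1}\le n<M_i$, move each step size as close to its target as an increment of at most $1/\ln M_i$ allows. Before index $M_i$, the result differs from the target at no more than $M_{i-1}+O((\ln M_i)^{s+1})$ indices. For large $M_i$, the conclusion of the theorem is therefore retained.

On the Hilbert direct sum of the spaces, define
$$f(x)=\sum_i4^{-i}f_i(2^ix^i),\qquad g(x)=\sum_i4^{-i}g_i(2^ix^i).$$
This problem is normalized. The $i$th component of its orbit is $2^{-i}$ times the orbit for $f_i,g_i$. Thus
$$R(x_{M_i})\ge2^{-i}M_i^{-\nu-1/i}\ge M_i^{-\nu-2/i}.$$
Theorem 3.1 gives the opposite bound on the upper limit. □

**Remark** These results bear on [1] and [2] as follows.

(1) For $\alpha_n=1/(n+1)$ and $\beta_n=1/2$, the examples satisfy every hypothesis of [1, Theorem 3.1]. No uniform residual bound $O(N^{-\nu-\varepsilon})$ can be added to that theorem.

(2) If $c=d$, then (1.1) is the scheme of [2] and [1, Corollary 3.2] with $A=0$ and $T=J_{cg}$. Its exponent is $2/(3+\sqrt{b/a})$.

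(3) For (1.1), the variable anchors and the removal of slow variation in [1] cost nothing in the exponent. Theorem 3.1 allows both, while Corollary 3.4 uses neither.

(4) We do not claim the upper bound for forward steps, general monotone operators or a general $T$. Nor do we determine the factor $N^{o(1)}$ when $\kappa>1$.
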